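# How Much Can Selection-from-Buffer Help in Remote Forecasting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much a remote inference system can gain by deliberately sending stale features. We compare the minimum time-average error of the "generate-at-will" model with that of the "selection-from-buffer" model of Shisher, Sun, and Hou. For general targets, the ratio is unbounded. We study forecasting, where the target is the current value of a stationary signal and a feature consists of $u$ consecutive samples of that signal. Scheduling is signal-agnostic, the receiver uses one feature at a time, and each transmission lasts at least $\tau$ slots. For finite-alphabet signals and logarithmic loss, the worst-case ratio is finite if and only if $\tau>u$. In that range it equals $6$ when $u=1$, and for each $u$ it converges to $2u+1+\sqrt{5u^2+4u}$ as $\tau\to\infty$. For scalar Gaussian signals and quadratic loss, the threshold is the same. Above it, the worst-case ratio equals $28$ when $u=1$ and grows exponentially in $u$. The upper bounds come from a sample-path inequality, so they extend to multi-source, multi-channel systems.

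## I. Introduction

In a remote inference system, a predictor infers a time-varying target from features that arrive over a channel. Its error depends on the Age of Information (AoI) [3], the time elapsed since the feature in use was generated. Shisher, Sun, and Hou [1], [2] showed that this dependence need not be monotonic. They therefore proposed the "selection-from-buffer" model, in which the transmitter may send an old feature in place of the newest one. In a robot experiment, this reduced the error by a factor of about three relative to the best "generate-at-will" policy.

How large can this factor be? If the target is a delayed reaction to the sensor signal, it is easily made infinite. The question is less clear when the target is the sensor signal itself, as in the video and channel-state experiments of [1]. An old feature can still be excellent, because the signal may repeat. However, the feature must remain useful throughout the next transmission. We show that this forces fresh features to be useful too, provided that transmission times exceed the feature length.

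Let $u$ be the feature length, and let every transmission last at least $\tau$ slots. Our contributions are as follows.

- We compare any schedule with its *fresh version*, which transmits at the same times but always sends the newest feature. The comparison holds on every sample path and reduces the problem to one inequality for the error function (Theorem 1).

- For forecasting finite-alphabet signals under logarithmic loss, the worst-case gain of the buffer is infinite if $\tau\le u$, and of order $u\tau/(\tau-u)$ otherwise. It is exactly $6$ for $u=1$ and $\tau\ge2$. For each $u$, its limit as $\tau\to\infty$ is exactly $2u+1+\sqrt{5u^2+4u}$ (Theorem 2).

- For forecasting scalar Gaussian signals under quadratic loss, the worst-case gain is again finite if and only if $\tau>u$. It is then exactly $28$ for $u=1$, and it grows exponentially in $u$ (Theorem 3).

- The same upper bounds hold for any number of such sources sharing any number of channels (Corollary 1).

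### A. Related Works

The generate-at-will model was studied in [4], [5]. For Markov sources, information decays monotonically with the AoI [6], and for non-decreasing error functions a buffer gives no gain [1]. Selection-from-buffer has been extended to feature length selection [7] and to two-way delay [8]. Closed-form error functions for Gaussian autoregressive signals appear in [9]. These works compute the error function of a given source, or the optimal policy for a given error function. We know of no earlier upper bound on the gain of the buffer that holds uniformly over non-Markovian sources.

Our starting point for logarithmic loss is the classical triangle inequality for conditional entropy [10], which was applied to stationary processes in, e.g., [11]. For Gaussian signals, we use Andréief's identity [13] in the way it is used for Toeplitz minors [14], followed by an estimate in the style of Turán's method for exponential sums [15].

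## II. Remote Forecasting: Model and Problem Formulation

### A. Forecasting Model

A sensor observes a stationary signal $\{V_t,t\in\mathbb Z\}$ and forms features $X_t=(V_t,\ldots,V_{t-u+1})$ of length $u\ge1$. The target at time $t$ is $V_t$. The error $p(\delta)$ of the best predictor at AoI $\delta$ is an $L$-conditional entropy in the sense of [1]. We consider two cases:

$$p(\delta)=H(V_\delta|X_0)\qquad\text{(finite alphabet, logarithmic loss)},\tag{1}$$

$$p(\delta)=\mathbb E\big[(V_\delta-\mathbb E[V_\delta|X_0])^2\big]\qquad\text{(real scalar Gaussian, quadratic loss)}.\tag{2}$$

Entropy is measured in bits. Both functions are bounded and defined for all $\delta\in\mathbb Z$.

### B. Scheduling Model

We use the model of [1]. The $i$-th transmission starts in slot $S_i$, lasts $T_i$ slots, and ends at $D_i=S_i+T_i\le S_{i+1}$, with $S_1=0$. It carries $X_{S_i-b_i}$, where $b_i\in\{0,\ldots,B-1\}$ and $B$ is the buffer size. The AoI is

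$$\Delta(t)=t-S_i+b_i,\qquad D_i\le t<D_{i+1}.$$

Before $D_1$, the receiver holds a fixed initial feature. The $T_i$ are i.i.d. with finite mean and do not depend on the features sent. Policies are causal and signal-agnostic, meaning that they do not use the values of the signal. Define

$$\bar p_{opt}(B)=\inf_{\text{policies}}\ \limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{t=0}^{N-1}p(\Delta(t)).$$

The case $B=1$ is the generate-at-will model. A policy is *zero-wait* if $S_{i+1}=D_i$ for all $i$.

**Definition 1 (Buffer gain).** For integers $u,\tau\ge1$, let $G_{\log}(u,\tau)$ be the smallest constant $G$ such that

$$\bar p_{opt}(1)\le G\,\bar p_{opt}(B)$$

for every signal in case (1), every $B$, and every transmission time distribution with $T_i\ge\tau$. It is $\infty$ if no such constant exists. Define $G_2(u,\tau)$ in the same way for case (2).

The following example shows why the target and the signal must be restricted.

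**Example 1.** Let $T_i=T$ be any constant, let $a=2T+2u$, and let $Z_t$ be i.i.d. fair bits.

(a) Take $V_t=(Z_{t+a},\ldots,Z_{t+a+T-1})$, but let the target be $Z_t$, a delayed reaction to the signal. The log-loss error is $0$ for $a-u<\delta<a+T$ and $1$ otherwise. The zero-wait policy with $b_i=a-T$ has zero average error. Without a buffer, each delivered feature must pass through $T+u+1$ ages of error $1$ before it reaches the $T+u-1$ ages of error $0$. The average error is then at least $1/2$.

(b) Take the non-Gaussian signal $V_t=Z_t+\eta\sum_{j=1}^T2^{-j}Z_{t+a+j-1}$, with $0<\eta<1$, target $V_t$, and quadratic loss. Each sample determines all the bits it contains. The error is at most $\eta^2$ for $a-u<\delta<a+T$, and at least $1/4$ at other positive ages. The argument in (a) gives a gain of at least $1/(8\eta^2)$.

## III. A Sample-path Comparison

For any function $h$, write $\hat h(x)=\max_{0\le s\le x}h(s)$, the maximum being over integers. Define

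$$\psi(\ell)=\inf_{w\in\mathbb Z}\sum_{j=0}^{\ell-1}p(w+j),\qquad \Phi(\ell)=\sum_{\delta=\ell}^{2\ell-1}\hat p(\delta).\tag{3}$$

Any feature held for $\ell$ slots incurs a total error of at least $\psi(\ell)$. A fresh feature that is delivered within $\ell$ slots and then held for $\ell$ slots incurs at most $\Phi(\ell)$.

Given a schedule, let $\Delta^\circ(t)$ be the AoI of its fresh version, which has the same $S_i$ and $T_i$ and has $b_i=0$ for all $i$.

**Theorem 1.** Let $p:\mathbb Z\to[0,\infty)$ be bounded, and let $c\ge2$. If $\Phi(\ell)\le c\,\psi(\ell)$ for all $\ell\ge\tau$, then every schedule with all $T_i\ge\tau$ satisfies, for every $N$,

$$\sum_{t=0}^{N-1}p(\Delta^\circ(t))\le c\sum_{t=0}^{N-1}p(\Delta(t))+\tau\sup_\delta p(\delta).\tag{4}$$

*Proof.* See Appendix A. ∎

The fresh version of a policy is admissible for $B=1$, because the scheduler can simulate the original policy without storing features. Hence (4) implies $\bar p_{opt}(1)\le c\,\bar p_{opt}(B)$.

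## IV. Buffer Gain: The Logarithmic Loss Case

Define

$$C_u=2u+1+\sqrt{5u^2+4u}.$$

Thus $C_1=6$, $C_2\approx10.29$, $C_3\approx14.55$, and $4u\le C_u\le6u$.

**Lemma 1.** In case (1), the following assertions hold for all $\ell>u$.

(a) $\displaystyle\Phi(\ell)\le\frac{\ell(3\ell-1)}{2(\ell-u)}\,\psi(\ell)$.

(b) $\displaystyle\Phi(\ell)\le C_u\Big(\frac{\ell+4u}{\ell-u}\Big)^2\psi(\ell)$.

(c) If $u=1$, then $\Phi(\ell)\le6\,\psi(\ell)$.

*Proof.* See Appendix B. ∎

**Theorem 2.** If $\tau\le u$, then $G_{\log}(u,\tau)=\infty$. If $\tau>u$, the following assertions hold.

(a) $\displaystyle C_u\le G_{\log}(u,\tau)\le C_u\Big(\frac{\tau+4u}{\tau-u}\Big)^2$. In particular, $G_{\log}(u,\tau)\to C_u$ as $\tau\to\infty$.

(b) If $u=1$, then $G_{\log}(1,\tau)=6$.

(c) $\displaystyle\frac32\cdot\frac{u\tau}{\tau-u}\le G_{\log}(u,\tau)\le15\cdot\frac{u\tau}{\tau-u}$.

*Proof.* See Appendix C. ∎

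The threshold has a simple interpretation. For a periodic signal, a feature from one period ago contains the next $u$ targets. If transmissions take at most $u$ slots, the receiver can replay such features without error. If they take longer, $u$ samples must predict more than $u$ samples. By stationarity, they can do so accurately only if the signal produces new information slowly.

The constant $C_u$ comes from an error function with an asymmetric valley. The error falls with slope $1/u$, rises with slope $1/u$, and then rises with slope $1$. A buffer keeps the AoI near the bottom of the valley, whereas a fresh feature arrives on the steep part. The proof realizes this shape with constant transmission times.

## V. Buffer Gain: The Quadratic Loss Case

For a point $\zeta=(\zeta_0,\ldots,\zeta_u)$ with all $|\zeta_j|=1$, define

$$p_\zeta(\delta)=\Big|\det\big[\,1,\ \zeta_j,\ \ldots,\ \zeta_j^{u-1},\ \zeta_j^{\delta+u-1}\,\big]_{j=0}^u\Big|^2.\tag{5}$$

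**Lemma 2.** The following assertions hold.

(a) Every error function (2) has the form $p=\int p_\zeta\,d\nu(\zeta)$ for a finite non-negative measure $\nu$.

(b) For each function $p_\zeta$ and all $\ell>u$, the quantities in (3) satisfy $\Phi(\ell)\le e^{25u}\psi(\ell)$. If $u=1$, they satisfy $\Phi(\ell)\le28\,\psi(\ell)$.

*Proof.* See Appendix D. ∎

**Theorem 3.** If $\tau\le u$, then $G_2(u,\tau)=\infty$. If $\tau>u$, then

$$4^u(2^{2u+1}-1)\le G_2(u,\tau)\le e^{25u}.$$

Moreover, $G_2(1,\tau)=28$ for all $\tau\ge2$.

*Proof.* See Appendix E. ∎

The upper bounds remain valid if independent noise is added to the target, because this adds a non-negative constant to $p$. They therefore cover the autoregressive example of [1].

## VI. The Multi-source, Multi-channel Case

Suppose that several sources share a set of channels, as in [1], and that the objective is a weighted sum of their time-average errors.

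**Corollary 1.** Let each source $m$ be of type (1) or (2), with feature length $u_m$ and transmission times at least $\tau_m>u_m$. Let $c_m$ be any upper bound given for that source by Theorem 2 or 3. Then removing all buffers multiplies the optimal objective value by at most $\max_m c_m$.

*Proof.* The fresh version of a policy occupies the channels at the same times, so it is feasible. Appendices C and E prove each upper bound on every sample path, up to an additive constant independent of $N$. Sum these inequalities with the given weights, take expectations, divide by $N$, and let $N\to\infty$. ∎

## VII. Conclusions

For the two forecasting problems studied here, selection-from-buffer has a bounded worst-case gain exactly when the minimum transmission time exceeds the feature length. We found the sharp constants $6$ and $28$ for single-sample features, and the sharp long-delay constant for every feature length under logarithmic loss. We have not determined $G_{\log}(u,\tau)$ exactly for $u\ge2$ and finite $\tau>u$. The exponential growth rate of $G_2(u,\tau)$ in $u$ also remains open.

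## Appendix A: Proof of Theorem 1

The delivery times split $[0,N)$ into cycles $0,\ldots,n$ of lengths $\ell_0,\ldots,\ell_n$. Cycle $0$ has the same error in both systems, so the case $n=0$ is trivial. Every cycle except possibly the last has length at least $\tau$. If the last is shorter, discard it, which accounts for the additive term in (4). We may thus assume that $n\ge1$ and that all $\ell_i\ge\tau$.

Let $e_i\ge\psi(\ell_i)$ be the total error of the original schedule in cycle $i$. The function $F(x)=\sum_{0\le\delta<x}\hat p(\delta)$ is convex and non-negative, with $F(0)=0$, and $\Phi(\ell)=F(2\ell)-F(\ell)$.

In cycle $i\ge1$, the fresh version has ages $T_i,\ldots,T_i+\ell_i-1$. Since $T_i\le\ell_{i-1}$ and $\hat p$ is non-decreasing, its error there is at most

$$F(\ell_{i-1}+\ell_i)-F(\ell_{i-1})\le\tfrac12F(2\ell_{i-1})-F(\ell_{i-1})+\tfrac12F(2\ell_i).$$

Sum over $i$. For the two end terms, use $\frac12F(2\ell_0)-F(\ell_0)\le\frac12\Phi(\ell_0)$ and $\frac12F(2\ell_n)\le\Phi(\ell_n)$. The latter holds because $F(2\ell)\ge2F(\ell)$. The total error of the fresh version is therefore at most

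$$e_0+\tfrac12\Phi(\ell_0)+\sum_{i=1}^n\Phi(\ell_i)\le\Big(1+\frac c2\Big)e_0+c\sum_{i=1}^ne_i\le c\sum_{i=0}^ne_i.\qquad∎$$

## Appendix B: Proof of Lemma 1

Put $n=\ell-u$. Fix a window of $\ell$ consecutive ages $w,\ldots,w+\ell-1$, and let $S$ be the sum of $p$ over it. It suffices to prove each bound with $S$ in place of $\psi(\ell)$.

### A. Part (a)

The block entropy $H_k=H(V_1,\ldots,V_k)$ of a stationary process is non-decreasing and concave in $k$ [12, Ch. 4]. We have

$$H_\ell\le H(X_0)+H(V_w,\ldots,V_{w+\ell-1}|X_0)\le H_u+S.$$

Also, $p(s)\le H(V_1,\ldots,V_s|X_0)=H_{u+s}-H_u$ for $s\ge0$. For $\delta\ge n$, concavity gives

$$\hat p(\delta)\le H_{u+\delta}-H_u\le\frac\delta n(H_\ell-H_u)\le\frac{\delta S}{n}.$$

Summing over $\ell\le\delta<2\ell$ proves (a).

### B. Part (b)

**Step 1: Information inequalities.** Define

$$d(x)=H(X_x|X_0),\qquad q(x)=\sum_{j=0}^{u-1}p(x-j).$$

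Then $d(0)=q(0)=0$, and $d\le q$ by subadditivity of entropy. Since $H(X_x)=H(X_0)$, stationarity gives $d(-x)=d(x)$. The inequality $H(A|C)\le H(A|B)+H(B|C)$ gives

$$d(x+y)\le d(x)+d(y),\qquad p(x+y)\le p(x)+d(y).\tag{6}$$

It follows that $d(x)\le d(y)+d(y+x)$ and $p(x-j)\le d(y)+p(y+x-j)$. Sum the latter over $0\le j<u$ and use $d\le q$. For all integers $x,y$, we obtain

$$d(x)\le q(y)+q(y+x),\qquad q(x)\le u\,q(y)+q(y+x).\tag{7}$$

**Step 2: A lower bound on $S$.** Let

$$g(x)=\max\Big\{\frac{d(x)}2,\ \frac{q(x)}{u+1}\Big\}.$$

We claim that any $m\ge1$ consecutive values of $q$ sum to at least $\sum_{s=1}^{m-1}\hat g(s)$.

The claim is trivial for $m=1$. For $m\ge2$, let $x$ maximize $g$ on $\{1,\ldots,m-1\}$. By (7), there is $\lambda\in[0,1]$ such that

$$g(x)\le\lambda q(y)+(1-\lambda)q(y+x)\quad\text{for all }y.$$

Let $\Sigma$ be the sum of the $m$ given values. Let $\Sigma'$ and $\Sigma''$ be the sums of the last $x$ and the first $x$ of them. Summing the last inequality over the first $m-x$ positions $y$ gives

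$$(m-x)g(x)\le\Sigma-\lambda\Sigma'-(1-\lambda)\Sigma''.$$

The left side equals $\sum_{s=x}^{m-1}\hat g(s)$. By induction, both $\Sigma'$ and $\Sigma''$ are at least $\sum_{s=1}^{x-1}\hat g(s)$. This proves the claim.

The $n+1$ values $q(w+u-1),\ldots,q(w+\ell-1)$ sum to at most $uS$. Extend $\hat d,\hat q,\hat g$ to real arguments by rounding the argument up. The claim then gives

$$\int_0^n\hat g\le uS,\qquad\text{where }\ \hat d\le2\hat g\ \text{ and }\ \hat q\le(u+1)\hat g.\tag{8}$$

**Step 3: Two properties of the running maxima.** By (6), $\hat d$ is subadditive on the non-negative integers, and rounding up preserves this property. Hence

$$r\hat d(r)\le\int_0^r[\hat d(s)+\hat d(r-s)]\,ds=2\int_0^r\hat d.$$

Differentiating almost everywhere shows that

$$r^{-2}\int_0^r\hat d\quad\text{is non-increasing in }r>0.\tag{9}$$

Next, for integers $1\le x\le\delta$,

$$\hat p(\delta)\le\frac{\hat q(x)}u+\hat d(\delta-x+u-1).\tag{10}$$

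To see this, take $0\le s\le\delta$ and put $x'=\min\{s,x\}$, so that $0\le s-x'\le\delta-x$. Then average the inequalities $p(s)\le p(x'-j)+d(s-x'+j)$ over $0\le j<u$.

**Step 4: An upper bound on $\Phi(\ell)$.** Write $C=C_u$ and $\beta=(u+1)/C\in(0,1)$. Since $C^2-(4u+2)C-(u^2-1)=0$,

$$C=\frac{u+1}{\beta}=\frac{2u(1+\beta)}{(1-\beta)^2}.\tag{11}$$

For $\theta\in[0,1)$, apply (10) with $\delta=\lfloor\ell(1+\theta)\rfloor$ and $x=\lceil n(1-\beta\theta)\rceil$. Put $r=(1+\beta)n+u$, so that $\delta-x+u-1\le2u+\theta r$. Integrating over $\theta$, and then using (8) and (9), gives

$$
\begin{aligned}
\frac{\Phi(\ell)}\ell&\le\frac1{u\beta n}\int_{(1-\beta)n}^n\hat q+\frac1r\int_0^{r+2u}\hat d\\
&\le\frac{u+1}{u\beta n}\int_{(1-\beta)n}^n\hat g+\frac{2(r+2u)^2}{r(1-\beta)^2n^2}\int_0^{(1-\beta)n}\hat g.
\end{aligned}
$$

Since $r\ge u$, we have $(r+2u)^2/r\le r+8u\le(1+\beta)(n+9u)$. By (11), both coefficients in the last line are at most $C(n+9u)/(un^2)$. Thus (8) yields

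$$\Phi(\ell)\le C\,\frac{\ell(\ell+8u)}{(\ell-u)^2}\,S\le C\Big(\frac{\ell+4u}{\ell-u}\Big)^2S.$$

### C. Part (c)

Here $p=d$. Define $E_m=\hat d(m-1)+\hat d(m-3)+\cdots$, where only positive arguments are included. We first prove the following claim:

> The sum of $d$ over any $m$ consecutive integers is at least $E_m$. If $m$ is odd, it is at least $E_m+d(y)$ for one of these integers $y$.

This is trivial for $m\le1$. Otherwise, let $x$ maximize $d$ on $\{1,\ldots,m-1\}$, and write $m=2xk+r$ with $0\le r<2x$. In each of the first $k$ blocks of $2x$ points, pair the points at distance $x$. Among the remaining $r$ points, if $r>x$, pair the first $r-x$ with the last $r-x$, again at distance $x$.

The unpaired points form an interval of $\rho=\min\{r,2x-r\}$ points, where $\rho<m$ and $\rho\equiv m\pmod2$. By (7), each pair contributes at least $d(x)=\hat d(m-1)$. The pairs together therefore contribute at least $E_m-E_\rho$. Induction on the unpaired interval proves the claim.

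In particular, $E_\ell\le S$ and $E_{\ell-1}\le S$.

*Even $\ell$.* Summing $\hat d(\ell)\le\hat d(s)+\hat d(\ell-s)$ over odd $s\in[1,\ell-1]$ gives $\ell\hat d(\ell)\le4E_\ell$. Therefore

$$\Phi(\ell)\le\ell\hat d(\ell)+\sum_{s=0}^{\ell-1}\hat d(s)\le5E_\ell+E_{\ell-1}\le6S.$$

*Odd $\ell\ge3$.* Summing $\hat d(\ell-1)\le\hat d(s)+\hat d(\ell-1-s)$ over even $s\in[0,\ell-1]$ gives $(\ell+1)\hat d(\ell-1)\le4E_\ell$. With $\kappa=\hat d(\ell)-\hat d(\ell-1)$, we get

$$\Phi(\ell)\le\ell\hat d(\ell-1)+\sum_{s=1}^{\ell}\hat d(s)\le4E_\ell+(E_\ell+E_{\ell-1}+\kappa).$$

For $1\le s<\ell$, we have $\kappa\le d(s)$, because $d(\ell)\le d(s)+\hat d(\ell-1)$. Choose $y$ in the window with $S\ge E_\ell+d(y)$, and choose an endpoint $y'\ne y$ of the window. Removing that endpoint gives $S\ge E_{\ell-1}+d(y')$. Since $d(y)+d(y')\ge d(|y-y'|)\ge\kappa$, the term in parentheses is at most $2S$. Hence $\Phi(\ell)\le6S$. ∎

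## Appendix C: Proof of Theorem 2

### A. Upper Bounds

Theorem 1 and Lemma 1(b),(c) give the upper bounds in (a) and (b). For (c), consider any $\ell\ge\tau$. If $\ell\le10u$, the factor in Lemma 1(a) is at most $15u\ell/(\ell-u)\le15u\tau/(\tau-u)$. If $\ell>10u$, the factor in Lemma 1(b) is at most $6u(14/9)^2<15u$. Theorem 1 again applies.

### B. Lower Bounds

We use a constant transmission time $T\ge\tau$. With a large enough buffer, a zero-wait policy with a fixed buffer position cycles through any chosen $T$ consecutive ages that are all at least $T$. The next lemma evaluates the optimum without a buffer.

**Lemma 3.** Let $T_i=T$, let $p\ge0$ have period $P$, and let $v$ be the mean of $p$ over $T\le\delta<2T$. Suppose there is an integer $W$ with $2T\le W\le P/4$ such that $p\ge v$ on $[2T,W]$ and $p\ge2v$ on $[W,P-W]$. Then $\bar p_{opt}(1)=v$.

*Proof.* The zero-wait policy achieves $v$. Conversely, every cycle after the first delivery starts at age $T$, and every complete cycle lasts at least $T$ slots. It suffices to show that $\sum_{\delta=T}^{x}(p(\delta)-v)\ge0$ for all $x\ge2T-1$.

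The sum is zero at $x=2T-1$. Later negative terms occur only in the intervals $(kP-W,kP+W)$ with $k\ge1$, and each is at least $-v$. Each such interval is preceded by at least $2W$ consecutive terms that are at least $v$. ∎

**The signal.** Fix integers $K\ge J\ge0$ with $Ju\le T$ and $K\le T$. Define

$$A=\{0,u,\ldots,Ku\}\ \cup\ \{Ku,Ku+1,\ldots,Ku+4T\}\ \cup\ \{Ku+4T+ju:0\le j\le J\}.$$

Put $a=\max A$, $W=a+u$, and $P=4W$. Let $Z_t$ be $P$-periodic, with independent fair bits within one period. The signal $V_t=(Z_{t+j})_{j\in A}$ is stationary and has a finite alphabet.

The gaps in $A$ are at most $u$, so $X_{-\delta}$ reveals exactly the bits with indices in $[1-u-\delta,\,a-\delta]$ modulo $P$. Thus $p(\delta)=H(V_0|X_{-\delta})$ counts the elements of $A$ outside this set. It follows that $p$ is $P$-periodic, is non-decreasing on $[0,P-W]$, and equals $|A|\ge4T$ on $[W,P-W]$. Moreover,

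$$
\begin{aligned}
p(1-u-y)&=\lceil y/u\rceil,&&0\le y\le Ku,\\
p(\delta)&=0,&&1-u\le\delta\le0,\\
p(\delta)&=\lceil\delta/u\rceil,&&0\le\delta\le Ju,\\
p(\delta)&=\delta-(u-1)J,&&Ju\le\delta\le Ju+4T.
\end{aligned}
$$

Lemma 3 gives

$$\bar p_{opt}(1)=\frac{3T-1}2-(u-1)J.\tag{12}$$

**The case $\tau\le2u$.** Take $T=\tau$, $J=0$, and $K=1$. The $T$ ages ending at $P$ have total error $\max\{\tau-u,0\}$. If $\tau\le u$, the gain is therefore infinite. If $u<\tau\le2u$, it is at least

$$\frac{\tau(3\tau-1)}{2(\tau-u)}\ge\frac32\cdot\frac{u\tau}{\tau-u}.$$

**The bound $G_{\log}\ge C_u$.** Take $T=2uJ+(u+1)(K-J)+u$. The $T$ ages from $P+1-u-Ku$ to $P+Ju+K-J$ have total error

$$S=\tfrac12\big[(u+1)K(K+1)+(u-1)J(J+1)\big].$$

Use $C$ and $\beta$ from (11), and put $\alpha=(1-\beta)/(2u)$. Since $2u\alpha+(u+1)/C=1$, we can let $J,K\to\infty$ with $J/T\to\alpha$ and $(K-J)/T\to1/C$. Then $T\ge\tau$ eventually. By (11) and (12),

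$$\frac{CS}{T^2}\to Cu\alpha^2+C\beta\alpha+\frac\beta2=1+\frac\beta2+\alpha,$$

$$\frac{\bar p_{opt}(1)}T\to\frac32-(u-1)\alpha=1+\frac\beta2+\alpha.$$

Since $\bar p_{opt}(B)\le S/T$ for large $B$, we obtain $G_{\log}(u,\tau)\ge C_u$ for every $\tau$. This proves the lower bounds in (a) and (b). It also proves the lower bound in (c) for $\tau>2u$, because then $\frac32u\tau/(\tau-u)<3u<C_u$. ∎

## Appendix D: Proof of Lemma 2

### A. Part (a)

Let $\sigma$ be the spectral measure of the centered signal on the unit circle, and let $\Gamma$ be the covariance matrix of $X_0$. If $\Gamma$ is singular, the signal satisfies a linear recurrence of order less than $u$, and $p\equiv0$. Otherwise, the Schur complement formula gives

$$p(\delta)=\det\operatorname{Cov}(X_0,V_\delta)/\det\Gamma,$$

where the numerator is the determinant of the joint covariance matrix. It is the Gram determinant of $1,z,\ldots,z^{u-1},z^{\delta+u-1}$ in $L^2(\sigma)$.

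Andréief's identity [13] states that, for $f_0,\ldots,f_u\in L^2(\sigma)$,

$$\det\Big[\int f_j\bar f_k\,d\sigma\Big]_{j,k}=\frac1{(u+1)!}\int\big|\det[f_k(\zeta_j)]_{j,k}\big|^2\,d\sigma^{\otimes(u+1)}(\zeta).$$

Hence (a) holds with $\nu=\sigma^{\otimes(u+1)}/((u+1)!\det\Gamma)$.

### B. Part (b) for General $u$

If two of the $\zeta_j$ coincide, then $p_\zeta\equiv0$. Otherwise, expanding (5) along its last column shows that $p_\zeta$ is a constant multiple of $|f|^2$, where

$$f(\delta)=\sum_{j=0}^u\frac{\zeta_j^{\delta+u-1}}{\prod_{k\ne j}(\zeta_j-\zeta_k)}.$$

We may therefore take $p=|f|^2$. Put $r=\max\{1,\lfloor\ell/(2u)\rfloor\}$. Since $\ell>u$, we have $\ell-ur\ge\ell/(2u)$ and $\ell\le4ur$. Define

$$m_{jk}=\min\{r,|\zeta_j-\zeta_k|^{-1}\},\qquad M=\max_j\prod_{k\ne j}m_{jk}.$$

*Lower bound on $\psi$.* Fix $j$ attaining $M$. For each $k\ne j$, there is an integer $r_k\in[1,r]$ with

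$$|\zeta_j^{r_k}-\zeta_k^{r_k}|\ge\tfrac12m_{jk}|\zeta_j-\zeta_k|.$$

Indeed, let $\theta\in(0,\pi]$ be the angle between the two points. If $r\theta\le\pi$, take $r_k=r$, for which the left side is at least $2r\theta/\pi$. Otherwise, take $r_k=\lfloor\pi/\theta\rfloor$, for which it is at least $\sqrt2$.

Let $(Uf)(\delta)=f(\delta+1)$. The operator $\prod_{k\ne j}(U^{r_k}-\zeta_k^{r_k})$ annihilates every term of $f$ except the $j$-th. Its output therefore has modulus at least $2^{-u}M$ at every $\delta$. The output is also a sum of $2^u$ shifts of $f$, each by at most $ur$, with coefficients of modulus one. Apply Minkowski's inequality on the first $\ell-ur$ points of any window of length $\ell$. This gives

$$\psi(\ell)\ge(\ell-ur)16^{-u}M^2\ge\frac{\ell M^2}{2u\,16^u}.$$

*Upper bound on $\Phi$.* For $0\le\delta<2\ell$, the residue theorem gives

$$f(\delta)=\frac1{2\pi\mathrm i}\oint\frac{z^{\delta+u-1}}{\prod_k(z-\zeta_k)}\,dz,$$

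where the contour is the boundary of the union of the discs $|z-\zeta_k|\le1/r$. Its length is at most $2\pi(u+1)/r$.

On an arc centered at any $\zeta_j$, we have $|z-\zeta_j|=1/r$ and $|z-\zeta_k|\ge\max\{1/r,|\zeta_j-\zeta_k|/2\}$. Hence $|z-\zeta_k|^{-1}\le2m_{jk}$ for $k\ne j$. Also, $|z|^{\delta+u-1}\le e^{(2\ell+u)/r}\le e^{9u}$. Thus $|f(\delta)|\le(u+1)2^ue^{9u}M$.

Combining the two bounds, and using $2u(u+1)^2\le8^u$,

$$\Phi(\ell)\le2u(u+1)^2\,64^ue^{18u}\psi(\ell)\le e^{25u}\psi(\ell).$$

### C. Part (b) for $u=1$

We may take $p(\delta)=1-\cos\omega\delta$ with $0<\omega\le\pi$. Put $R=|\sum_{j=0}^{\ell-1}e^{\mathrm i\omega j}|$. Then

$$\psi(\ell)\ge\ell-R\ge\frac{\ell^2-R^2}{2\ell}=\frac1{2\ell}\sum_{j,k=0}^{\ell-1}p(j-k).$$

Suppose first that $\omega(\ell-1)\le\pi$. Let $h(x)=1-\cos(\min\{\omega x,\pi\})$. Then $\hat p\le h$, the function $h(x)/x^2$ is non-increasing, and $p=h$ on $[0,\ell-1]$. With $\kappa=h(\ell-1)/(\ell-1)^2$, we obtain

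$$\psi(\ell)\ge\frac\kappa{2\ell}\sum_{j,k}(j-k)^2=\kappa\,\frac{\ell(\ell^2-1)}{12},$$

$$\Phi(\ell)\le\kappa\sum_{\delta=\ell}^{2\ell-1}\delta^2=\kappa\,\frac{\ell(2\ell-1)(7\ell-1)}6.$$

The ratio is at most $(28\ell^2-18\ell+2)/(\ell^2-1)$, which is at most $28$ for $\ell\ge2$.

If $\omega(\ell-1)>\pi$, then $\ell\ge3$ and

$$R\le\frac1{\sin(\omega/2)}\le\frac1{\sin(\pi/(2\ell-2))}\le\frac{\ell-1}{\sqrt2}.$$

Hence $\psi(\ell)\ge\ell/4$, while $\Phi(\ell)\le2\ell$. ∎

## Appendix E: Proof of Theorem 3

By Lemma 2(b), inequality (4) holds for every $p_\zeta$, with $c=e^{25u}$, or with $c=28$ if $u=1$. These functions are uniformly bounded by $((u+1)!)^2$. Integrating (4) against the measure $\nu$ of Lemma 2(a) proves the upper bounds.

For the lower bounds, take a constant transmission time $T$ and a large multiple $P$ of $4$. Let $\sigma$ be uniform on the points $\zeta_j=e^{\mathrm i\pi(2j-u)/P}$, $0\le j\le u$. This measure is invariant under conjugation, so it defines a real Gaussian signal.

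Only permutations of these $u+1$ points contribute to the integral in Lemma 2(a). After a factor of modulus one is removed from each column, the determinant in (5) is a Vandermonde determinant in the numbers $e^{2\pi\mathrm ik/P}$, where $k\in\{0,\ldots,u-1,\delta+u-1\}$. Up to a positive constant,

$$p(\delta)=\prod_{k=0}^{u-1}\sin^2\frac{\pi(\delta+k)}P.$$

For large $P$, this function increases on $[0,P/4]$ and is bounded away from zero on $[P/4,3P/4]$, uniformly in $P$. Its mean over $T\le\delta<2T$ is positive and tends to zero. Thus Lemma 3 applies with $W=P/4$.

If $\tau\le u$, take $T=\tau$. The $T$ ages ending at $P$ have zero error, so the gain is infinite.

If $\tau>u$, take $T\ge\tau$ and use the buffer to cycle through the ages $P+y$ with $-\lfloor T/2\rfloor\le y<\lceil T/2\rceil$. Letting $P\to\infty$ gives

$$G_2(u,\tau)\ge\frac{\sum_{\delta=T}^{2T-1}\prod_{k=0}^{u-1}(\delta+k)^2}{\sum_y\prod_{k=0}^{u-1}(y+k)^2}.$$

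As $T\to\infty$, the right side tends to

$$\frac{\int_1^2x^{2u}\,dx}{\int_{-1/2}^{1/2}x^{2u}\,dx}=4^u(2^{2u+1}-1).$$

For $u=1$, this equals $28$ and matches the upper bound. ∎
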